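\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ch}{\mathfrak C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
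\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Typical Stability of Phase Retrieval in RKHSs]{Typical Stability of Phase Retrieval in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability constant of phase retrieval can grow exponentially with the dimension $n$ of the signal space. We study its size at typical signals, for a fixed and arbitrary reproducing kernel $k$. Over the reals, a classical isoperimetric condition on the graph with weights $k(x,y)^2$ implies that a small random perturbation of any signal has a local stability constant polynomial in $n$. This covers every invariant space on a homogeneous space of a connected compact group, filter banks with overlapping channels, and trigonometric polynomials at any fixed oversampling rate. For every finite-dimensional real space, we determine the logarithm of the stability constant of a Gaussian signal up to logarithmic factors. The only obstruction is that the kernels cluster near a family of subspaces with few linear relations. Over the complex numbers, we prove a quasi-polynomial bound under a spectral condition that holds for explicit frames of bounded redundancy.
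\end{abstract}
\maketitle

\noindent{\small\textbf{Keywords:} Phase Retrieval; Reproducing Kernel Hilbert Spaces; Cheeger Constant; Smoothed Analysis}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 42C15; 46E22; 60G15; 94A12}

\section{Introduction}

Many detectors respond to the size of a field and are blind to its phase. Phase retrieval asks whether the field can be recomputed from such data, and how much noise the computation tolerates.

Let $\Hc\subset L^2(X,\mu)$ be a real or complex reproducing kernel Hilbert space (RKHS), with kernel $k(x,y)=\ip{k_y,k_x}$ and orthogonal projection $K$. The \emph{local stability constant} $C(F)\in[1,\infty]$ of $0\ne F\in\Hc$ is the least number with
\[
\min_{|\alpha|=1}\norm{F-\alpha G}\le C(F)\,\bigl\lVert|F|-|G|\bigr\rVert\qquad\text{for all }G\in\Hc .
\]
Throughout, $n=\dim\Hc$ satisfies $2\le n<\infty$, and $(X,\mu)$ is any $\sigma$-finite measure space. Thus $\Hc$ may be the range of the analysis operator of any discrete or continuous frame for $\R^n$ or $\C^n$.

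In the worst case the problem is badly conditioned. Uniform stability fails for frames in infinite dimensions \cite{CCD,AG17}, and $\sup_FC(F)$ grows at least exponentially along natural finite-dimensional subspaces \cite{CCD,AG21}. Starting with Grohs and Rathmair \cite{GR}, instability has been traced to bottlenecks in the signal, measured by Cheeger constants; see also \cite{CDDL}. F\"uhr and Getter gave a version of this principle for every RKHS. With $P_S$ denoting multiplication by the indicator function of $S$, their \emph{kernel Cheeger constant} is
\[
\Ch_F=\inf_S\frac{\norm{[K,P_S]F}^2}{\norm{P_SF}^2\wedge\norm{P_{S^c}F}^2}.
\]
Here $S$ runs over the sets with positive denominator, and $\Ch_F=1$ if there is none. We use the following consequence of their Theorems 3.6 and 3.10.

\begin{recalledthm}[F\"uhr--Getter \cite{FG}]
If $\Hc$ is real and $0\ne F\in\Hc$, then
\begin{equation}\label{eq:FG}
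(2\Ch_F)^{-1/2}\le C(F)\le 3\,\Ch_F^{-1/2}.
\end{equation}
\end{recalledthm}

This theorem leaves open how large the two sides are. The infimum runs over all measurable sets, and the numerator is subject to cancellation.

\begin{example}\label{ex:intro}
(a) Among real trigonometric polynomials of degree $N$, the moduli of $\cos^{2N}(x/2)\pm\sin^{2N}(x/2)$ differ by at most $2^{1-N}$. These signals have exponentially large stability constants.

(b) In $\Hc=\{F\in\R^{n+1}:\sum_xF(x)=0\}$, the commutator is a multiple of $\sum_{x\in S}F(x)$. Estimating $\Ch_F$ is a subset sum problem; compare \cite{FMNW}.
\end{example}

We will see that exponential instability is exceptional in (a) and typical in (b). The question of this paper is how large $C(F)$ is for most signals, and which property of the kernel decides this.

Our starting point is that averaging removes the cancellation. For a standard Gaussian $F\in\Hc$,
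\begin{equation}\label{eq:cut}
\E\norm{[K,P_S]F}^2=\int_S\int_{S^c}|k(x,y)|^2\dd\mu(y)\dd\mu(x)=:\cut(S).
\end{equation}
This is the cut function of a graph with nonnegative weights, whose random walk is the Berezin transform \cite{IKPS}. The difficulty is to pass from the average for one set $S$ to all sets at once.

Our approach relates to earlier work as follows.
\begin{itemize}
\item The closest result is due to Fickus, Mixon, Nelson and Wang \cite{FMNW}. A finite real frame of nonzero vectors determines almost every signal up to sign exactly when it cannot be split into two nonempty parts with independent spans. This gives no bound on $C(F)$. Theorem~\ref{thm:cover} is a quantitative counterpart, and it exhibits a second obstruction that is invisible to uniqueness. For almost-everywhere uniqueness over $\C$, see \cite{Xu}.
\item The strong complement property \cite{BCMN,BW} describes the worst case for real frames. The familiar dimension-free bounds concern random measurements \cite{EM}, and so do recovery guarantees for most signals such as \cite{KL}. Here the measurements are fixed, and they need not be injective.
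\item Local stability in the plain $L^2$-norm has been proved for particular kernels and signals, recently in the Fock space \cite{BDPTR}. Our bounds require no analyticity, decay or smoothness of the kernel. On the other hand, they depend on $n$, and they do not come with an efficient reconstruction algorithm.
\end{itemize}

We prove three main results.
\begin{itemize}
\item \textbf{Polynomial stability from a Cheeger condition on the kernel.} Let $\Hc$ be real, and suppose that $\cut(S)\ge\kappa$ whenever $S$ and $S^c$ both have mass at least $\frac12$ for $k(x,x)\dd\mu(x)$, where $0<\kappa\le\frac12$. After a Gaussian perturbation of relative size $\tau\le1$, any signal satisfies $C(F)\le n^{O(1/\kappa)}/\tau$ with high probability (Theorem~\ref{thm:smooth}). On homogeneous spaces of connected compact groups one can always take $\kappa=\frac1{20}$.
\item \textbf{Two-sided bounds in every real RKHS.} We define a geometric invariant $\Theta\in[1,\infty]$ of the kernel. For Gaussian $F$, the median of $\log C(F)$ lies between $c\,\Theta-C\log n$ and $C\,\Theta\log n$ (Theorem~\ref{thm:cover} and Corollary~\ref{cor:theta}). We do not know whether the factor $\log n$ in the upper bound can be replaced by an additive term.
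\item \textbf{An upper bound over the complex numbers.} If the nontrivial spectra of the normalized kernels $|k|^2$ and $k^2$ lie below an absolute constant, then randomly perturbed signals satisfy $C(F)\le(n/\tau)^{O(\log n)}$ (Theorem~\ref{thm:complex}). This applies to a bounded number of chirp bases.
\end{itemize}

The letters $c,C$ without an argument denote positive absolute constants that may change from line to line.

\section{Sampling the Reproducing Kernel}\label{sec:sampling}

Discard the points with $k_x=0$, and put $a_x=k_x/\norm{k_x}$ and $\dd\nu=k(x,x)\dd\mu$. Replacing $\mu$ by $\nu$ and $F(x)$ by $\ip{F,a_x}$ changes none of $C(F)$, $\Ch_F$ and $\cut(S)$. We use this normalization from now on, so that
\[
\nu(X)=n,\qquad k(x,x)=1,\qquad |F(x)|\le\norm F .
\]
Let $T_S$ be the restriction of $KP_S$ to $\Hc$. Then
\[
0\le T_S\le I,\qquad T_S+T_{S^c}=I,\qquad\tr T_S=\nu(S),\qquad\tr T_ST_{S^c}=\cut(S),
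\]
and for $F\in\Hc$,
\begin{equation}\label{eq:comm}
\norm{[K,P_S]F}^2=\dist(P_SF,\Hc)^2=\ip{T_ST_{S^c}F,F}.
\end{equation}
Taking expectations gives \eqref{eq:cut}.

In the next definition, a complex space is regarded as a real Euclidean space of dimension $2n$.

\begin{definition}
Let $\rho\ge1$. A random $F\in\Hc$ is \emph{$\rho$-diffuse} if, for every $r$, its orthogonal projection onto any real subspace of dimension $r$ has a density bounded by $\rho^r$.
\end{definition}

For example, let $F_0$ be any signal, let $Z$ be standard Gaussian and let $0<\tau\le1$. Then $F_0+\tau Z/\sqrt n$ is $(\sqrt n/\tau)$-diffuse. This is the model of smoothed analysis \cite{ST}.

Call real-linear functionals $\ell_1,\dots,\ell_r$ \emph{$\gamma$-separated} if each has distance at least $\gamma$ from the span of the preceding ones. Their Gram determinant is then at least $\gamma^{2r}$. Hence, for $\rho$-diffuse $F$ and any numbers $t_j$,
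\begin{equation}\label{eq:smallball}
\PP\bigl(|\ell_j(F)-t_j|\le u\text{ for all }j\bigr)\le(2\rho u/\gamma)^r .
\end{equation}

We use two kinds of auxiliary random points. The first is volume sampling; see \cite{DRVW}.

\begin{lemma}\label{lem:volume}
There are random points $x_1,\dots,x_n\in X$, each with law $\nu/n$, such that $(a_{x_i})$ is a basis of $\Hc$. With probability at least $0.9$, its dual basis $(b_i)$ satisfies $\sum_i\norm{b_i}\le10n^{3/2}$.
\end{lemma}

\begin{proof}
For a subspace $V$ we have $\int\dist(a_x,V)^2\dd\nu=n-\dim V$. Integrating the Gram determinant of $a_{x_1},\dots,a_{x_n}$ over $x_n,\dots,x_2$ therefore gives $(n-1)!$. So this determinant, divided by $n!$, is a probability density with marginals $\nu/n$.

Since $\norm{b_n}^{-1}$ is the distance of $a_{x_n}$ from the span of the other vectors, the same computation gives $\E\norm{b_n}^2\le n$. Symmetry and Markov's inequality finish the proof.
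\end{proof}

\begin{lemma}\label{lem:select}
Let $(\ell_x)_{x\in X}$ be a measurable family of real-linear functionals on $\Hc$ with $\norm{\ell_x}\le b$. Suppose that the quadratic form $Q=\int\ell_x^2\dd\nu$ has at least $r$ eigenvalues $\ge\gamma^2$. Let $y_1,\dots,y_M$ be independent with law $\nu/n$, where $M\ge40n^2(b/\gamma)^4$. Then, with probability at least $0.9$, some $r$ of the $\ell_{y_j}$ are $\gamma/\sqrt{2n}$-separated.
\end{lemma}

\begin{proof}
The form $\widehat Q=\frac nM\sum_j\ell_{y_j}^2$ satisfies $\E\norm{\widehat Q-Q}_{\rm HS}^2\le n^2b^4/M$. With probability at least $0.9$, it therefore has $r$ eigenvalues $\ge\gamma^2/2$.

Suppose that fewer than $r$ functionals have been chosen. Their common kernel contains a unit vector $H$ with $\widehat Q(H)\ge\gamma^2/2$. Some $j$ satisfies $|\ell_{y_j}(H)|\ge\gamma/\sqrt{2n}$, and we choose $\ell_{y_j}$ next.
\end{proof}

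These points are always drawn independently of the signal, and they enter through Fubini's theorem. Suppose that each outcome $\xi$ of the sampling determines a set $\mathcal N_\xi\subset\Hc$, and that each fixed element of a set $\mathcal N$ lies in $\mathcal N_\xi$ with probability at least $\frac12$. Then
\begin{equation}\label{eq:fubini}
\PP(F\in\mathcal N)\le2\sup_\xi\PP(F\in\mathcal N_\xi).
\end{equation}

\section{An Averaged Cheeger Constant for Sign Retrieval}\label{sec:cheeger}

In this section and the next, $\Hc$ is real.

\begin{definition}
A set $S$ is \emph{admissible} if $\nu(S)\ge\frac12$ and $\nu(S^c)\ge\frac12$. We put
\[
\kappa=\kappa(\Hc)=\tfrac12\wedge\inf\{\cut(S):S\text{ admissible}\}.
\]
\end{definition}

The cut is not divided by the mass of $S$. A lower bound on $\kappa$ is thus much weaker than expansion, and it allows long chain-like geometries. Sets that are not admissible cause no instability.

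\begin{lemma}\label{lem:admissible}
If $\Ch_F<u^2\le\frac12$, then $\dist(P_SF,\Hc)\le u\norm F$ for some admissible $S$.
\end{lemma}

\begin{proof}
Choose $S$ whose quotient in the definition of $\Ch_F$ is less than $u^2$. If $\nu(S)\le\frac12$, then $T_{S^c}\ge\frac12I$, and \eqref{eq:comm} is at least $\frac12\norm{P_SF}^2$. This is impossible, and the same applies to $S^c$.
\end{proof}

There may be infinitely many sets with small cut, but we only need to count their traces on the points $x_1,\dots,x_n$. For $A\subset[n]=\{1,\dots,n\}$, let
\[
\varphi(A,S)=\cut(S)+\sum_{i\in A}\ip{T_{S^c}a_{x_i},a_{x_i}}+\sum_{i\notin A}\ip{T_Sa_{x_i},a_{x_i}} .
\]
We use two results from graph theory. Their combination is borrowed from work on graph sparsification \cite{FHHP}.
\begin{itemize}
\item \emph{Splitting off} (Lov\'asz \cite{Lov}). Let $z$ be a vertex of a multigraph in which all degrees are even. The edges at $z$ can be paired, and each pair $vz,zw$ replaced by $vw$, without changing the edge connectivity between any two other vertices.
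\item \emph{Cut counting} (Karger--Stein \cite{KS}). For an integer $\alpha\ge1$, a connected weighted graph on $n$ vertices has at most $n^{2\alpha}$ cuts whose weight is at most $\alpha$ times the minimum.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $\kappa>0$ and $t\ge1$. For any $x_1,\dots,x_n$, at most $n^{Ct/\kappa}$ sets $A\subset[n]$ satisfy $\varphi(A,S)\le t$ for some $S$.
\end{lemma}

\begin{proof}
Choose one $S$ for each such $A$. These sets generate a finite partition of $X$. Form a graph whose vertices are the cells of this partition together with $n$ terminals. Join cells $D,D'$ with weight $\tr T_DT_{D'}$, and join terminal $i$ to $D$ with weight $\ip{T_Da_{x_i},a_{x_i}}$. The cut function of this graph is $\varphi$.

Every cut that separates two terminals $i\in A$ and $j\notin A$ has weight at least $\kappa$. Indeed, either one of these terminals contributes at least $\frac12$, or both $\ip{T_Sa_{x_i},a_{x_i}}$ and $\ip{T_{S^c}a_{x_j},a_{x_j}}$ exceed $\frac12$. In the latter case $S$ is admissible.

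Round the weights up to even multiples of a unit so small that no cut grows by more than $1$. Regard the result as a multigraph, and split off the cells one after another. Splitting off increases no cut. We obtain a graph on the terminals with minimum cut at least $\kappa$, in which each of our sets $A$ has cut at most $t+1$. Cut counting gives the claim.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:smooth}
Let $\Hc$ be real with $\kappa>0$, and let $F$ be $\rho$-diffuse. Then, for every $\Lambda>0$,
\[
\PP\bigl(\norm F\le1\text{ and }C(F)>\Lambda\bigr)\le\frac{n^{C/\kappa}\rho}{\Lambda}.
\]
\end{theorem}

\begin{proof}
We may assume that $u=3/\Lambda\le\frac12$. Take $x_1,\dots,x_n$ from Lemma~\ref{lem:volume} and, independently, $y_1,\dots,y_M$ from Lemma~\ref{lem:select}. Here $b=10n^{3/2}$, $\gamma^2=\kappa/(2n)$ and $M=\lceil40n^2(b/\gamma)^4\rceil$. For $A\subset[n]$, define the interpolation operator
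\[
\Pi_AH=\sum_{i\in A}H(x_i)\,b_i\qquad(H\in\Hc).
\]

A \emph{witness of length $r$} consists of a set $A$ with $\varphi(A,S)\le15r$ for some $S$, together with $r$ functionals that are $\gamma/\sqrt{2n}$-separated. Each functional must have the form $H\mapsto(\Pi_AH)(y_j)$ or $H\mapsto(\Pi_{A^c}H)(y_j)$. The witness \emph{catches} $F$ if all its functionals have modulus at most $u'=4(\sqrt M+b)u$ at $F$.

By Lemma~\ref{lem:count}, there are at most $n^{Cr/\kappa}(2M)^r$ witnesses of length $r$. For fixed sample points, \eqref{eq:smallball} shows that $F$ is caught with probability at most
\begin{equation}\label{eq:series}
\sum_{r\ge1}\bigl(n^{C/\kappa}\rho u\bigr)^r .
\end{equation}

Now fix a signal with $\norm F\le1$ and $C(F)>\Lambda$. We show that it is caught with probability at least $\frac12$. By \eqref{eq:FG} and Lemma~\ref{lem:admissible}, there is an admissible $S$ such that $R=P_SF-KP_SF$ has norm at most $u$. Put
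\[
t=\cut(S)\ge\kappa,\qquad r=\lceil2t\rceil,\qquad A=\{i:x_i\in S\},
\]
and let $\ell_x(H)=(P_SH-\Pi_AH)(x)$. This equals $(\Pi_{A^c}H)(x)$ for $x\in S$, and $-(\Pi_AH)(x)$ otherwise. Since $\Pi_AH\in\Hc$, \eqref{eq:comm} gives
\[
\int\ell_x(H)^2\dd\nu(x)\ge\ip{T_ST_{S^c}H,H}.
\]
The eigenvalues of $T_ST_{S^c}$ are at most $\frac14$ and sum to $t$. Those below $\gamma^2$ contribute at most $t/2$. Hence at least $r$ of them are $\ge\gamma^2$.

Each of the following events has probability at least $0.9$, the last one conditionally on the first:
\begin{enumerate}[label=(\roman*)]
\item $\sum_i\norm{b_i}\le b$, which implies $\norm{\ell_x}\le b$;
\item $\varphi(A,S)\le30t\le15r$, because $\E\,\varphi(A,S)=3t$;
\item $\sum_iR(x_i)^2\le10u^2$;
\item $\sum_jR(y_j)^2\le10Mu^2$;
\item some $r$ of the $\ell_{y_j}$ are $\gamma/\sqrt{2n}$-separated.
\end{enumerate}
Suppose that all five hold. Since $\Pi_AF$ interpolates $P_SF$ at the points $x_i$, we have $\Pi_AF-KP_SF=\sum_iR(x_i)b_i$. Therefore
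\[
|\ell_{y_j}(F)|=\Bigl|R(y_j)-\sum_iR(x_i)\,b_i(y_j)\Bigr|\le u',
\]
and $F$ is caught.

By \eqref{eq:fubini}, the probability in the theorem is at most twice \eqref{eq:series}. This proves the claim if the ratio of that series is at most $\frac12$. Otherwise the claim is trivial after enlarging $C$.
\end{proof}

Continuous symmetry makes $\kappa$ easy to estimate. The proof of the following proposition is in the appendix.

\begin{proposition}\label{prop:symmetry}
Let $X$ be a finite disjoint union of homogeneous spaces of a connected compact group, with an invariant measure. Let $\Hc$ be an invariant space of continuous functions. Suppose that $\cut(S)\ge w$ for every nonempty proper union $S$ of orbits, where $0<w\le\frac12$. Then $\kappa\ge w/10$. In particular, $\kappa\ge\frac1{20}$ if there is only one orbit.
\end{proposition}

\begin{example}[Invariant spaces]
Theorem~\ref{thm:smooth} holds with an absolute exponent for real trigonometric polynomials with any finite symmetric spectrum in $\Z^d$. The same is true for any finite sum of spaces of real spherical harmonics on $S^d$. The exponent depends neither on $d$ nor on the size of the frequencies.

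Some power of $n$ is needed. In Example~\ref{ex:intro}(a), a half circle has cut $O(\log n)$. By \eqref{eq:FG} and \eqref{eq:cut}, the median of $C(F)$ for Gaussian $F$ is at least $c\sqrt{n/\log n}$.
\end{example}

\begin{example}[Filter banks]
Consider real signals $f$ on a torus with finite symmetric spectrum $\Omega$, and finitely many real filters with $\sum_\lambda|\widehat\psi_\lambda|^2=1$ on $\Omega$. Let $\Hc$ consist of the transforms $(f*\psi_\lambda)_\lambda$. The orbits of the translations are the channels, and the weight between two channels is
\[
\sum_{\xi\in\Omega}|\widehat\psi_\lambda(\xi)|^2|\widehat\psi_{\lambda'}(\xi)|^2=\E\norm{f*\psi_\lambda*\psi_{\lambda'}}^2
\]
for standard Gaussian $f$. These are the expected edge weights of the graph $G(f)$ in \cite[Section 4]{FG}. By \cite[Example 4.8]{FG}, that graph does not control stability at every signal. Proposition~\ref{prop:symmetry} shows that, in the periodic setting, its expectation controls stability at most signals.
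\end{example}

\begin{example}[Low redundancy]
Sample the real trigonometric polynomials of degree $N$ at $m$ equispaced points, where $n=2N+1$ and $(1+\eta)n\le m\le2n$. Neighbouring points are joined with weight
\[
\frac{\sin^2(\pi n/m)}{m^2\sin^2(\pi/m)}\ge c\eta^2 .
\]
Thus $\kappa\ge c\eta^2$, and any fixed oversampling rate gives polynomial stability at typical signals. Injectivity, by contrast, requires $m\ge2n-1$ \cite{BCE}.

Similarly, two orthonormal bases related by a Hadamard matrix give a complete bipartite graph with weights $1/(4n)$, so that $\kappa\ge\frac14$.
\end{example}

\section{From Cuts to Covers: Two-Sided Bounds}\label{sec:covers}

The condition of Theorem~\ref{thm:smooth} is not necessary. In fact, the cut function does not determine typical stability, as Example~\ref{ex:dual} will show. One has to look at decompositions into many pieces.

\begin{definition}
A \emph{cover} of \emph{size} $q\ge2$ is a family of nonzero subspaces $V_1,\dots,V_q\subset\Hc$. Its \emph{error} $\eps$ and \emph{excess} $d$ are given by
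\[
\eps^2=\int_X\min_i\dist(a_x,V_i)^2\dd\nu(x),\qquad d=\max\Bigl\{0,\ \sum_i\dim V_i-n\Bigr\}.
\]
With the convention $q/0=\infty$, we put
\[
\Theta=\Theta(\Hc)=\max\Bigl\{1,\ \sup_{\text{covers}}\min\Bigl\{\log\frac1\eps,\ \frac qd\Bigr\}\Bigr\}.
\]
\end{definition}

A cover with small error splits a signal into $q$ pieces that are tied together by only $d$ linear relations. If $d=0$, the space is nearly disconnected. If $0<d\ll q$, there are too many sign patterns for these relations to tell apart. Example~\ref{ex:intro}(b) has a cover with $q=n+1$, $d=1$ and $\eps=0$.

To show that there is no other obstruction, we first consider a finite Parseval frame $c_1,\dots,c_M$ of $\R^n$. Let $\Lc\subset\R^M$ be the range of its analysis operator. Fix a noise level $\sigma>0$, and for $J\subset[M]$ put
\[
\Ec(J)=\frac12\log\det\Bigl(I+\sigma^{-2}\sum_{j\in J}c_jc_j^{\mathsf T}\Bigr).
\]
Given a partition $J_1,\dots,J_q$ of $[M]$ into nonempty blocks and $Q\subset[q]$, write
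\[
J_Q=\bigcup_{i\in Q}J_i,\qquad\Ic(Q)=\sum_{i\in Q}\Ec(J_i)-\Ec(J_Q).
\]
This is the total correlation between the blocks of a noisy Gaussian signal. The ratio $\Ic([q])/(q-1)$ is familiar from the theory of secret key capacity \cite{CN}. The next lemma finds a group of blocks on which a union bound succeeds.

\begin{lemma}\label{lem:tree}
Let $q\ge2$, and suppose that
\begin{equation}\label{eq:info}
\Ic([q])\ge(q-1)\log(2q^3/\delta).
\end{equation}
Then there is $Q\subset[q]$ with $|Q|\ge2$ and
\[
\sum_{\{A,B\}}\exp\bigl(\Ec(J_Q)-\Ec(J_A)-\Ec(J_B)\bigr)\le\delta/q^2 .
\]
The sum runs over the unordered partitions of $Q$ into two nonempty sets.
\end{lemma}

\begin{proof}
Put $W=\exp\Ic$. The summand equals $W(A)W(B)/W(Q)$, and $W=1$ on singletons. If no such $Q$ exists, then
\[
W(Q)\le\frac{q^2}{\delta}\sum_{\{A,B\}}W(A)W(B)\qquad(|Q|\ge2).
\]
Iterating, $W([q])$ is at most $(q^2/\delta)^{q-1}$ times the number of rooted binary trees with $q$ labelled leaves. That number is $(2q-3)!!<(2q)^{q-1}$, contradicting \eqref{eq:info}.
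\end{proof}

Sign vectors $s\in\{\pm1\}^M$ act on $\R^M$ coordinatewise.

\begin{lemma}\label{lem:decode}
Suppose that \eqref{eq:info} holds for every partition with $q\ge2$, and let $F$ be standard Gaussian in $\Lc$. With probability at least $1-40\delta$, every nonconstant $s\in\{\pm1\}^M$ satisfies
\[
\dist(sF,\Lc)>\beta:=\frac{\sigma}{2\sqrt M}.
\]
\end{lemma}

\begin{proof}
Consider the problem of estimating an unknown sign vector $s$, up to a global sign, from $Y=sF+\sigma Z$. Here $Z$ is standard Gaussian in $\R^M$ and independent of $F$.

\emph{Step 1: there is an estimator with error probability at most $\delta$.} Start from the partition into singletons. Repeatedly merge the blocks of a set $Q$ given by Lemma~\ref{lem:tree}, until one block remains. This sequence of partitions is deterministic.

Suppose that the correct relative signs inside the current blocks are given. To find the relative signs of the blocks in $Q$, apply maximum likelihood to $Y|_{J_Q}$. A wrong hypothesis differs from the true one by a partition $\{A,B\}$ of $Q$. Let $p_0,p_1$ be the two Gaussian densities, with covariances $\Sigma_0,\Sigma_1$. The wrong hypothesis is at least as likely as the true one with probability at most
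\[
\int\sqrt{p_0p_1}=\frac{(\det\Sigma_0\det\Sigma_1)^{1/4}}{\det\bigl(\frac12(\Sigma_0+\Sigma_1)\bigr)^{1/2}}=\exp\bigl(\Ec(J_Q)-\Ec(J_A)-\Ec(J_B)\bigr).
\]
Indeed, averaging $\Sigma_0$ and $\Sigma_1$ deletes the entries between $J_A$ and $J_B$, and the covariance of $Y|_J$ has determinant $\sigma^{2|J|}\exp(2\Ec(J))$.

The probability that the first error occurs at a step with $q$ blocks is thus at most $\delta/q^2$. The total error probability is at most $\sum_{q\ge2}\delta/q^2\le\delta$.

\emph{Step 2: a nearby sign pattern would confuse every estimator.} Give $s$ the uniform prior, and let $\pi_Y$ be the posterior on sign vectors modulo $\pm1$. Step 1 gives $\E\max\pi_Y\ge1-\delta$. Hence
\[
\E\,\pi_Y(s)=\E\sum_{s'}\pi_Y(s')^2\ge(1-\delta)^2\ge1-2\delta .
\]
By symmetry, the same bound holds conditionally on $s=\mathbf 1$, that is, for $Y=F+\sigma Z$. Up to a term independent of $s'$, the log-likelihood of $s'$ is
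\[
-\tfrac12\bigl(\sigma^{-2}-(1+\sigma^2)^{-1}\bigr)\dist(s'Y,\Lc)^2 .
\]

Fix $F$ and a nonconstant $s'$ with $\dist(s'F,\Lc)\le\beta$. The map $Z\mapsto s'Z$ is a measure-preserving involution. So, with probability at least $\frac14$, we have both $\dist(s'Z,\Lc)\le\dist(Z,\Lc)$ and $\norm Z\le2\sqrt M$. On this event, the log-likelihood of $\mathbf1$ exceeds that of $s'$ by at most
\[
\frac{\beta^2}{2\sigma^2}+\frac{\beta\norm Z}{\sigma}\le\frac98 .
\]
It follows that $1-\pi_Y(\mathbf1)\ge\frac15$. The set of such $F$ therefore has probability at most $20\cdot2\delta$.
\end{proof}

We can now prove both bounds.

\begin{theorem}\label{thm:cover}
Let $\Hc$ be real, and let $F$ be standard Gaussian in $\Hc$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $0<\eps,\delta\le\frac12$ and $\theta\ge1$. Suppose that every cover with error at most $\eps$ satisfies $q\le\theta d$. Then, with probability at least $1-\delta$,
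\[
C(F)\le\eps^{-C}(n/\delta)^{C\theta}.
\]
\item Suppose that some cover satisfies $\min\{\log(1/\eps),q/d\}\ge\theta$, where $0<\theta<\infty$. Then, with probability at least $1-C\,2^{-\theta/32}$,
\[
C(F)\ge c\,n^{-2}\,2^{\theta/16}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proof of (a): Let $y_1,\dots,y_M$ be independent with law $\nu/n$, where $M=\lceil(n/\eps\delta)^C\rceil$. Put $\widehat T=\frac nM\sum_ja_{y_j}\otimes a_{y_j}$. Call the sample \emph{good} if $\norm{\widehat T-I}_{\rm HS}\le\delta$ and every cover of size $q\le2n$ satisfies
\begin{equation}\label{eq:good}
\int\min_i\dist(a_x,V_i)^2\dd\nu\le\frac nM\sum_j\min_i\dist(a_{y_j},V_i)^2+\frac{\eps^2}2 .
\end{equation}
By Lemma~\ref{lem:good} in the appendix, the sample is good with probability at least $0.9$.

For a good sample, consider the Parseval frame $c_j=\sqrt{n/M}\,\widehat T^{-1/2}a_{y_j}$ and the noise level
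\[
\sigma=\Bigl(\frac{\delta}{2M^3}\Bigr)^4\Bigl(\frac{\delta}{16n^3}\Bigr)^{2\theta}.
\]
We verify \eqref{eq:info} for a partition $J_1,\dots,J_q$. Let $\lambda$ run through the eigenvalues of all the operators $\sum_{j\in J_i}c_j\otimes c_j$. These eigenvalues lie in $[0,1]$ and sum to $n$. Let $U_i$ be the spectral subspace of the $i$-th operator for $[1/M,1]$. It is nonzero, because $\norm{c_j}^2\ge1/M$. Let $d$ be the excess of the cover $V_i=\widehat T^{1/2}U_i$.

If $q\ge2n$, then $d\ge q-n\ge q/2$. If $q<2n$, then the first term on the right of \eqref{eq:good} is at most
\[
2\sum_i\sum_{j\in J_i}\dist(c_j,U_i)^2\le\frac{4n^2}M\le\frac{\eps^2}2 .
\]
In this case the cover has error at most $\eps$, so $d\ge q/\theta$.

Next, $\Ic([q])=\frac12\sum_\lambda\psi(\lambda)$, where
\[
\psi(\lambda)=\log(1+\lambda\sigma^{-2})-\lambda\log(1+\sigma^{-2}).
\]
The function $\psi$ is concave and vanishes at $0$ and $1$. Since $\sigma\le M^{-2}$, it satisfies $\psi(1/M)\ge\log(1/\sigma)$. Consequently,
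\[
\Ic([q])\ge\frac12\log\frac1\sigma\sum_{\lambda\ge1/M}(1-\lambda)\ge\frac d2\log\frac1\sigma .
\]
As $q\le M$, our choice of $\sigma$ gives \eqref{eq:info} in both cases.

The coefficient vector of $\widehat T^{1/2}F$ is $F'=\sqrt{n/M}\,(F(y_j))_j$. By Pinsker's inequality, the law of $\widehat T^{1/2}F$ is within $\norm{\widehat T-I}_{\rm HS}\le\delta$ of the standard Gaussian in total variation. For each good sample, Lemma~\ref{lem:decode} therefore shows that the event
\begin{equation}\label{eq:badsample}
\dist(sF',\Lc)\le\beta\quad\text{for some nonconstant }s
\end{equation}
has probability at most $41\delta$.

Put $u=\frac1{10}\beta\sqrt{\delta/n}$, and fix a signal with $\norm F^2\le n/\delta$ and $C(F)>3/u$. By \eqref{eq:FG} and Lemma~\ref{lem:admissible}, there is an admissible $S$ such that $R=P_SF-KP_SF$ has norm at most $\beta/10$. With probability at least $\frac12$, the sample is good, meets both $S$ and $S^c$, and satisfies $\frac nM\sum_jR(y_j)^2\le\beta^2/10$. Since $P_SF-P_{S^c}F\in2R+\Hc$, this implies \eqref{eq:badsample}.

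By \eqref{eq:fubini} and Markov's inequality, $\PP(C(F)>3/u)\le83\delta$. Replacing $\delta$ by $\delta/83$ proves (a).

Proof of (b): We may assume that $\theta\ge32$. Partition $X$ into sets $S_i$ according to a nearest subspace $V_i$. Let $\Pi_i$ be the projection onto $V_i$, and let $\eps_i^2=\tr T_{S_i}(I-\Pi_i)$. The numbers
\[
\dim V_i-\nu(S_i)+\eps_i^2=\tr\Pi_i(I-T_{S_i})
\]
are nonnegative, and their sum is at most $d+\eps^2$. Hence at most $2d$ of the sets $S_i$ have mass below $\frac12$. Call the other sets \emph{heavy}. Their number $p$ satisfies $\max\{2,q/2\}\le p\le2n$.

Let $\Gamma$ be the group of sign functions that are constant on every $S_i$, and equal to $1$ on one fixed heavy set and on all sets that are not heavy. Then $|\Gamma|=2^{p-1}$. The space $E=\bigoplus_iP_{S_i}V_i$ is $\Gamma$-invariant and has dimension at most $n+d$. Moreover,
\[
\Bigl\lVert H-\sum_iP_{S_i}\Pi_iH\Bigr\rVert\le\eps\norm H\qquad(H\in\Hc).
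\]
The polar decomposition of the projection from $\Hc$ to $E$ thus gives an isometry $W:\Hc\to E$ with $\norm{WH-H}\le2\eps\norm H$.

Put $\Lc=W\Hc$ and $\sigma=2^{-\theta/8}$, and let
\[
\Omega=\{H\in\Lc:\dist(sH,\Lc)>2\sigma\sqrt d\text{ for all }s\in\Gamma\setminus\{1\}\}.
\]
If $d=0$, then $\Lc=E$ and $\Omega$ is empty. If $d\ge1$, let $B$ be a centred cube of side $2\sigma$ in $E\ominus\Lc$. The sets $s(\Omega+B)$, $s\in\Gamma$, are disjoint and have the same Gaussian measure in $E$. Therefore
\[
2^{p-1}\,\PP(WF\in\Omega)\,(\sigma/3)^d\le1 .
\]
Since $p-1\ge q/4\ge\theta d/4$, we obtain $\PP(WF\in\Omega)\le3\cdot2^{-\theta/8}$.

If $WF\notin\Omega$, there is a set $S$ such that both $S$ and $S^c$ contain a heavy set and
\[
2\dist(P_SF,\Hc)\le2\sigma\sqrt d+4\eps\norm F .
\]
Here $\eps\le\sigma$, and $d\le n$ because $\theta d\le q\le n+d$.

For each heavy set, $T_{S_i}$ has an eigenvalue $\ge1/(2n)$, so $\PP(\norm{P_{S_i}F}\le t)\le t\sqrt{2n}$. Outside an event of probability $C2^{-\theta/32}$, we thus have $\norm F\le2^{\theta/32}\sqrt n$, and $\norm{P_{S_i}F}\ge2^{-\theta/32}n^{-3/2}$ for all heavy sets. Then $\Ch_F^{1/2}\le Cn^22^{-\theta/16}$, and \eqref{eq:FG} finishes the proof.
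\end{proof}

\begin{corollary}\label{cor:theta}
For standard Gaussian $F$ in any real RKHS of dimension $n$,
\[
c\,\Theta-C\log n\le\operatorname{median}\log C(F)\le C\,\Theta\log n .
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:cover}(a) with $\theta=\Theta$ and $\eps=\exp(-2\Theta)$. The lower bound follows from (b) when $\Theta$ is large, and from $C(F)\ge1$ otherwise.
\end{proof}

\begin{example}\label{ex:dual}
Let $X=[q]\times[3]$ with counting measure, and let $\Hc$ consist of the functions
\[
F(j,i)=u_j\cos(\pi i/3)+v\sin(\pi i/3),\qquad u_1,\dots,u_q,v\in\R .
\]
Each triple of moduli determines $(u_j,v)$ up to sign, with an absolute Lipschitz constant \cite{BCMN}. If these signs are not all equal for a competitor $G$, then $|v|\le C\norm{|F|-|G|}$. Hence $C(F)\le C(1+\norm F/|v|)$, which is typically $O(q)$ for Gaussian $F$.

The space $\Hc^\perp$ has the same cut function, because $K$ and $I-K$ have the same off-diagonal entries up to sign. It has dimension $2q-1$, and the kernels of each triple lie in a plane. So it has a cover of size $q$ with error $0$ and excess $1$. Typical signals in $\Hc^\perp$ are therefore exponentially unstable.
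\end{example}

\section{A Spectral Condition in the Complex Setting}\label{sec:complex}

Now let $\Hc$ be complex. A lower bound on $\kappa$ is no longer enough: the complexification of a real space has the same cut function, and $|\overline F|=|F|$. We therefore also consider the kernel $k^2$.

\begin{definition}
In the normalization of Section~\ref{sec:sampling}, let $\eta(\Hc)$ be the larger of two operator norms. The first is that of the integral operator with kernel $|k|^2$ on the mean-zero functions in $L^2(\nu)$. The second is that of the integral operator with kernel $k^2$ on $L^2(\nu)$.
\end{definition}

Expanding in an orthonormal basis shows that, for $v\in L^2(\nu)$, both of the forms
\begin{equation}\label{eq:forms}
(H,H')\mapsto\int vH\overline{H'}\dd\nu-\frac{\int v\dd\nu}{n}\ip{H,H'},\qquad(H,H')\mapsto\int vHH'\dd\nu
\end{equation}
have squared Hilbert--Schmidt norm at most $\eta(\Hc)\norm v^2$.

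For the rest of this section, $\vartheta=10^{-4}$ and $\eta(\Hc)\le\eta_0$, where $\eta_0\le\vartheta$ is a sufficiently small absolute constant. The signal $F$ is $\rho$-diffuse, $0<\delta\le\frac12$, and $N=n\rho/\delta$. For $\lambda\in\R$ put
\[
\Phi_\lambda(F,h)=2\re(\overline Fh)+\lambda|h|^2,\qquad\text{so that}\qquad|F+\lambda h|^2-|F|^2=\lambda\Phi_\lambda(F,h).
\]
We treat concentrated and spread-out directions $h$ separately.

\begin{lemma}\label{lem:concentrated}
There is $\gamma_0\in[N^{-C\log n},1/n]$ such that the following event has probability at most $\delta$: $\norm F\le1$, and there are $\lambda\in\R$ and a unit vector $g\in\Hc$ with
\[
\nu\{|g|>\gamma_0\}\le\vartheta n,\qquad\norm{\Phi_\lambda(F,g)}\le\gamma_0 .
\]
\end{lemma}

\begin{proof}
Let $\omega=N^{-C_1}$, with an absolute constant $C_1$ chosen at the end, and let $\gamma_0=\omega^{3+\log_2n}$. Fix $F,g,\lambda$ as in the statement. Integrating $\Phi_\lambda(F,g)$ shows that $|\lambda|\le3$.

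\emph{Choice of a scale.} Put $S_i=\{|g|>\omega^i\}$ and $s_i=\nu(S_i)$. Since $|g|\le1$ and $\norm g=1$, we have $s_1\ge\frac12$. Let $j\ge1$ be the first index with $s_{j+1}\le2s_j$, and put $s=s_j$. Then $2^{j-2}\le s\le n$. It follows that
\[
\omega^{j+1}\ge\gamma_0,\qquad s\le\vartheta n,\qquad j+1\le4s,\qquad\sum_{i=1}^{j+1}s_i\le4s .
\]

\emph{A short description of $g$.} Take $x_1,\dots,x_n$ from Lemma~\ref{lem:volume}, and let $m_l$ be the number of $i\in[j+1]$ with $x_l\in S_i$. Then $|g(x_l)|\le\omega^{j+1-m_l}$. With probability at least $0.8$, we have $\sum_lm_l\le40s$ and $\sum_l\norm{b_l}\le10n^{3/2}$.

Round $g(x_l)$ to the grid $\omega^{j+1}(\Z+\mathrm i\Z)$, using the value $0$ if $m_l=0$. Let $\widehat g\in\Hc$ interpolate the rounded values, and round $\lambda$ to $\widehat\lambda\in\omega^{j+1}\Z$. Then $\norm{\widehat g-g}\le n^C\omega^{j+1}$. In particular, $|\widehat g|\ge\omega^j/2$ on $S_j$.

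\emph{Many constraints on $F$.} Put $\ell_x(H)=\re\bigl(\overline{\widehat g(x)}H(x)\bigr)/|\widehat g(x)|$ for $x\in S_j$, and $\ell_x=0$ otherwise. The real quadratic form $Q=\int\ell_x^2\dd\nu$ has trace $s$ and is dominated by $T_{S_j}$. By \eqref{eq:forms},
\[
\norm Q_{\rm HS}^2\le2\tr T_{S_j}^2\le2(\eta_0s+s^2/n)\le4\vartheta s .
\]
The eigenvalues of $Q$ below $1/(8n)$ contribute at most $s/2$ to its trace. By the Cauchy--Schwarz inequality, at least $r=\lceil s/(16\vartheta)\rceil$ eigenvalues are $\ge1/(8n)$.

Apply Lemma~\ref{lem:select} with $M=2560n^4$ and use Markov's inequality. With total probability at least $\frac12$, some $r$ of the $\ell_{y_i}$ are $1/(4n)$-separated and $|\Phi_\lambda(F,g)(y_i)|\le n^C\gamma_0$ for all $i$. Replace $g,\lambda$ by $\widehat g,\widehat\lambda$ and divide by $2|\widehat g|$. At the $r$ selected points $y$, we find
\begin{equation}\label{eq:catch}
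\bigl|\ell_y(F)+\tfrac12\widehat\lambda\,|\widehat g(y)|\bigr|\le n^C\omega .
\end{equation}

\emph{The union bound.} Fix the sample points and $r$. The data above satisfy $j+1\le64\vartheta r$ and $\sum_lm_l\le640\vartheta r$. There are at most $n^{Cr}$ choices for $j$, the $m_l$ and the selected points. Given these, there are at most $(C/\omega)^{2m_l}$ choices for $\widehat g(x_l)$ and $C\omega^{-j-1}$ choices for $\widehat\lambda$. As $1344\vartheta<\frac12$, there are at most $n^{Cr}\omega^{-r/2}$ systems \eqref{eq:catch}.

By \eqref{eq:smallball} and \eqref{eq:fubini}, the probability in question is at most
\[
2\sum_{r\ge1}\bigl(n^C\rho\,\omega^{1/2}\bigr)^r .
\]
Here $C$ does not depend on $C_1$, so the sum is at most $\delta$ when $C_1$ is large.
\end{proof}

For spread-out directions we compare tangent spaces. The qualitative form of this idea is Connelly's \cite{Con}.

\begin{lemma}\label{lem:spread}
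Let $\norm F,\norm h\le1$, $|\lambda|\le5$ and $0<u,\gamma\le1$. Suppose that $F\ne0$ almost everywhere, that $\nu\{|F|<u\}\le\vartheta n/2$, and that
\begin{equation}\label{eq:spread}
\nu\{|h-\beta F|>\gamma\}>\vartheta n\qquad\text{for all }\beta\in\C .
\end{equation}
Then the derivative of $\Phi_\lambda:\Hc^2\cong\R^{4n}\to L^2(\nu)$ at $(F,h)$ has at least $3n$ singular values $\ge cu^2\gamma$.
\end{lemma}

\begin{proof}
Choose a closed disc of least radius $R$ that contains $h/F$ on a set of mass at least $(1-\vartheta)n$, and let $\beta$ be its centre. By \eqref{eq:spread} and $|F|\le1$, we have $R>\gamma$. The disc contains a value of modulus at most $1/u$, so $|\beta|\le R+1/u$.

Put $v=(h/F-\beta)/R$. Then $|v|\le1$ on a set of mass at least $(1-\vartheta)n$. By minimality of $R$, we have $\nu\{|v-z|>\frac12\}>\vartheta n$ for every $z\in\C$. Define
\[
(\xi_1,\xi_2)=\mathbf 1_{\{|F|\ge u\}}\,\frac{F}{|F|}\,\frac{(1,v)}{\sqrt{1+|v|^2}} .
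\]
For every unit vector $(p_1,p_2)\in\C^2$,
\begin{equation}\label{eq:balanced}
\frac1n\int|p_1\xi_1+p_2\xi_2|^2\dd\nu\ge c\vartheta .
\end{equation}
If $|p_2|\le\frac13$, this follows by integrating over $\{|v|\le1\}$. Otherwise $z=-p_1/p_2$ has modulus at most $3$, and we integrate over $\{|v-z|>\frac12\}$.

For $H=(H_1,H_2)\in\Hc^2$, let $\zeta=\overline{\xi_1}H_1+\overline{\xi_2}H_2$. Then
\[
2\int(\re\zeta)^2\dd\nu=\int|\zeta|^2\dd\nu+\re\int\zeta^2\dd\nu .
\]
By \eqref{eq:forms} and \eqref{eq:balanced}, this is the sum of a form that is $\ge c\vartheta\norm H^2$ and a form with squared Hilbert--Schmidt norm at most $C\eta_0n$. If $\eta_0$ is small, the latter has at most $n$ eigenvalues of modulus above $c\vartheta/2$. So $\norm{\re\zeta}\ge c\norm H$ on a real subspace of dimension $3n$.

Finally, set $\dot h=H_1-\overline\beta H_2/R$ and $\dot F=H_2/R-\lambda\dot h$. The map $H\mapsto(\dot F,\dot h)$ is injective and has norm at most $C/(u\gamma)$. The derivative of $\Phi_\lambda$ in this direction is
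\[
2\re\bigl(\overline h\dot F+(\overline F+\lambda\overline h)\dot h\bigr)=2\re\bigl(\overline F(H_1+\overline vH_2)\bigr).
\]
Its modulus is pointwise at least $2u|\re\zeta|$. The min-max principle gives the claim.
\end{proof}

\begin{theorem}\label{thm:complex}
There is an absolute constant $\eta_0>0$ with the following property. Let $\Hc$ be complex with $\eta(\Hc)\le\eta_0$, let $F$ be $\rho$-diffuse, and let $0<\delta\le\frac12$. Then
\[
\PP\bigl(\norm F\le1\text{ and }C(F)>(n\rho/\delta)^{C\log n}\bigr)\le\delta .
\]
\end{theorem}

\begin{proof}
We have $\PP(|F(x)|<u)\le\pi\rho^2u^2$ for each $x$. So there is $u=N^{-C}$ such that, with probability at least $1-\delta$, $F\ne0$ almost everywhere and $\nu\{|F|<u\}\le\vartheta n/2$. We consider only such signals. Put $\gamma=c_1u^3\gamma_0$ with a small absolute constant $c_1$, and let $\eps\le\gamma$ be chosen below.

Suppose that $\norm F\le1$ and $C(F)>1/\eps$. Then there is $G=F+\lambda h$ with
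\[
\norm h=1,\qquad\lambda=\min_{|\alpha|=1}\norm{G-\alpha F}>0,\qquad\bigl\lVert|F|-|G|\bigr\rVert\le\eps\lambda .
\]
From $\norm G\le1+\eps\lambda$ and $\lambda\le1+\norm G$ we get $\lambda\le4$ and $\norm G\le3$. Hence $\norm{\Phi_\lambda(F,h)}\le4\eps$.

\emph{Case 1: \eqref{eq:spread} fails for some $\beta$.} Put $h'=h-\beta F$ and $\alpha=1+\lambda\beta$. Then $G=\alpha F+\lambda h'$ and
\[
\Phi_\lambda(F,h)=t|F|^2+2\re(\overline{\alpha F}h')+\lambda|h'|^2,\qquad t=\frac{|\alpha|^2-1}{\lambda}.
\]
There is a point at which $|F|\ge u$, $|h'|\le\gamma$ and $|\Phi_\lambda(F,h)|\le4\eps$. Evaluating there gives $|\beta|\le2/u$, and then $|t|\le C\gamma/u^3=Cc_1\gamma_0$.

In particular, $|\alpha|\ge\frac12$. The definition of $\lambda$ gives $\lambda\le\bigl||\alpha|-1\bigr|+\lambda\norm{h'}$, so $\norm{h'}\ge1-|t|\ge\frac12$. For small $c_1$, the unit vector $g=\overline\alpha h'/\norm{\alpha h'}$ satisfies both conditions of Lemma~\ref{lem:concentrated}, with the parameter $\lambda\norm{h'}/|\alpha|$. This case has probability at most $\delta$.

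\emph{Case 2: \eqref{eq:spread} holds.} Round $\lambda$ to $\widehat\lambda\in\eps\Z$, for which there are at most $C/\eps$ choices. By Lemma~\ref{lem:spread}, the pair $(F,h)$ lies in the following deterministic set $\mathcal Z$. It consists of the points of $\R^{4n}$ with norm at most $2$ at which $\norm{\Phi_{\widehat\lambda}}\le5\eps$ and $D\Phi_{\widehat\lambda}$ has $3n$ singular values $\ge\gamma'=cu^2\gamma$.

Cover $\mathcal Z$ by $(C/\gamma')^{4n}$ balls of radius $c\gamma'$ with centres in $\mathcal Z$. In one such ball, let $\Pi$ be the projection onto the $n$ weakest singular directions at the centre. The second derivative of $\Phi_{\widehat\lambda}$ is bounded by an absolute constant, since $\norm{HH'}\le\norm H\norm{H'}$. So any two points $p,p'\in\mathcal Z$ of the ball satisfy
\[
\gamma'\bigl(\norm{p-p'}-\norm{\Pi(p-p')}\bigr)\le10\eps+\tfrac12\gamma'\norm{p-p'} .
\]
That is, $\norm{p-p'}\le2\norm{\Pi(p-p')}+20\eps/\gamma'$. This part of $\mathcal Z$ is thus covered by $(C/\eps)^n$ balls of radius $C\eps/\gamma'$.

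Project these balls onto the first factor of $\Hc^2$. Since $n\ge2$, Case 2 has probability at most
\[
\frac C\eps\Bigl(\frac C{\gamma'}\Bigr)^{4n}\Bigl(\frac C\eps\Bigr)^n\Bigl(\frac{C\rho\eps}{\gamma'}\Bigr)^{2n}\le\bigl(C\rho^2\gamma'^{-6}\eps^{1/2}\bigr)^n .
\]
This is at most $\delta$ for a suitable $\eps=N^{-C\log n}$. Replacing $\delta$ by $\delta/3$ completes the proof.
\end{proof}

\begin{example}[Chirp bases]
Let $n$ be an odd prime. For any $R$ distinct values $r\in\Z/n\Z$, take the orthonormal bases
\[
a_{r,b}(t)=n^{-1/2}\exp\bigl(2\pi\mathrm i(rt^2+bt)/n\bigr),\qquad b,t\in\Z/n\Z,
\]
and give each vector mass $1/R$. These bases are mutually unbiased, so the nontrivial eigenvalues of the kernel $|k|^2$ are $1/R$ and $0$.

By the evaluation of Gauss sums, each off-diagonal block of $k^2$ is $1/n$ times a circulant chirp matrix, and has norm $n^{-1/2}$. Hence $\eta(\Hc)\le1/R+n^{-1/2}$. Theorem~\ref{thm:complex} applies as soon as $R$ and $n$ exceed an absolute constant, whichever chirp rates are chosen.
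\end{example}

\section{Appendix}

Two proofs remain to be supplied.

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
Both $\nu$ and the cut function are invariant. Let $S$ be admissible. The function $m(g)=\nu(S\setminus gS)=\nu(gS\setminus S)$ is continuous on the group and vanishes at the identity.

Suppose first that $m(g)=w/8$ for some $g$. Every set $D$ satisfies $\cut(D)=\tr T_D-\tr T_D^2\ge\nu(D)-\nu(D)^2$. The posimodular inequality for cut functions gives
\[
2\cut(S)=\cut(S)+\cut(gS)\ge\cut(S\setminus gS)+\cut(gS\setminus S)\ge\frac w4\Bigl(1-\frac w8\Bigr).
\]
Thus $\cut(S)\ge w/10$.

Otherwise $m<w/8$ everywhere, by connectedness. Let $p_i$ be the proportion of the orbit $X_i$ that lies in $S$. Averaging $m$ over the group gives $\sum_i\nu(X_i)p_i(1-p_i)\le w/8$. The union $S'$ of the orbits with $p_i>\frac12$ therefore satisfies $\nu(S\triangle S')\le w/4$. Since $S$ is admissible, $S'$ is nonempty and proper. Hence $\cut(S)\ge\cut(S')-\nu(S\triangle S')\ge3w/4$.
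\end{proof}

\begin{lemma}\label{lem:good}
In the proof of Theorem~\ref{thm:cover}\textup{(a)}, the sample is good with probability at least $0.9$.
\end{lemma}

\begin{proof}
The first condition follows from $\E\norm{\widehat T-I}_{\rm HS}^2\le n^2/M$.

For the second, consider the functions $x\mapsto\min_{i\le q}\norm{a_x-\Pi_ia_x}^2$, where $q\le2n$ and the $\Pi_i$ are orthogonal projections. They take values in $[0,1]$, and they are $2$-Lipschitz in $(\Pi_i)$ for the maximum of the operator norms. So they have a uniform $\eps^2/(8n)$-net with at most $(n/\eps)^{Cn^3}$ elements.

By Hoeffding's inequality, the empirical mean of one net function differs from its mean by more than $\eps^2/(4n)$ with probability at most $2\exp(-M\eps^4/(8n^2))$. A union bound gives \eqref{eq:good} when the exponent in the definition of $M$ is large enough.
\end{proof}

\end{document}
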